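\documentclass[conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[noadjust]{cite}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\renewcommand{\vec}[1]{\boldsymbol{\mathrm{#1}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\upper}{upper}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Cm}{\bar{\vec{C}}}
\newtheorem{thm}{Theorem}

\title{\LARGE \bf
  A short proof that linear Riemannian tangent space models\\
  recover source patterns in M/EEG
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear models in the Riemannian tangent space are standard decoders for magnetoencephalography (MEG) and electroencephalography (EEG).
Their interpretation rests on a result of Kobler et al.\ (2021), by which an eigenvalue problem built from the model parameters returns the patterns of the latent sources.
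The known proof transports features, weights and patterns between two tangent spaces.
Here, we obtain the result by substituting one identity into another.
The argument uses no property of the weight vector, so it covers every linear regression or classification model at every sample size.
It also corrects the published eigenvalue formula.
For the published algorithm, that formula holds if and only if the latent weight vector is an eigenvector of the covariance matrix of the log-powers.
For the tangent vector that the original proof actually evaluates, we prove it without this condition.
\end{abstract}

\section{Introduction}
\noindent
The signals recorded with magnetoencephalography (MEG) and electroencephalography (EEG) are superpositions of latent sources, each with its own spatial pattern.
A successful way to decode a target signal from the sources' powers is to map the sensor covariance matrices to a Riemannian tangent space and fit a linear model there \cite{barachant2012}.
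Sabbagh et al.\ showed that a target which is linear in the log-powers is also linear in these features \cite{sabbagh2019,sabbagh2020}.

Two methods relate such a model to the sources.
Xu et al.\ \cite{xu2020} map the weight vector back to a covariance matrix and obtain spatial filters from a generalized eigenvalue problem.
Kobler et al.\ \cite{kobler2021} first convert the weight vector to a pattern in the sense of Haufe et al.\ \cite{haufe2014}.
Their main result states that the eigenvectors are then the true source patterns, and expresses the eigenvalues through the latent weights.
It has since been used to interpret deep networks \cite{kobler2022,li2026}.

To our knowledge, the only proof is the original one.
It sets up a second tangent space for the sources, links the two spaces by an orthogonal matrix, and carries each object across in turn.
Later analyses of related models also work with an orthogonal factor \cite{li2024,li2026}.
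In this work, we show that this construction can be dropped.
The tangent space pattern is a linear combination of the observations, and the observations, divided by their mean, all have the source patterns as eigenvectors.
The same argument gives the eigenvalues.
It reveals that the formula in \cite{kobler2021} is false without an additional hypothesis, which we determine exactly.

The next section fixes the model and the algorithm, and states the theorem.
We then compare the two proofs and give a counterexample to the unrestricted formula.
The proofs are in the appendix.

\section{Materials and Methods}

\subsection{Generative model}
\noindent
We use the model of \cite{sabbagh2020,kobler2021}.
At observation $i=1,..,N$, the $P$ sensors mix $P$ uncorrelated latent signals with positive powers $\vec{p}_i\in\mathbb{R}^P$.
The sensor covariance matrix is therefore
\begin{equation}
  \vec{C}_i=\vec{A}\diag(\vec{p}_i)\vec{A}^T
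  \label{eq:model}
\end{equation}
with an invertible mixing matrix $\vec{A}\in\mathbb{R}^{P\times P}$.
Its first $Q$ columns are the patterns of the encoding sources, and the others belong to noise.
The target is
\begin{equation}
  y_i=\vec{b}^T\log(\vec{p}_i)+b_0+\varepsilon_i
  \label{eq:target}
\end{equation}
where $\vec{b}\neq\vec{0}$ has $b_j=0$ for $j>Q$, and $\varepsilon_i$ has mean zero and variance $\sigma^2$.
Functions of vectors act entrywise.

Let $\bar{\vec{p}}$ be the entrywise geometric mean of the $\vec{p}_i$.
We write the centered log-powers and their covariance matrix as:
\begin{equation}
  \vec{z}_i=\log(\vec{p}_i)-\log(\bar{\vec{p}}),\qquad
  \vec{\Sigma}=\frac1N\sum_i\vec{z}_i\vec{z}_i^T
\end{equation}
Thus $\sum_i\vec{z}_i=\vec{0}$.
If the noise powers are constant across observations, then $z_{ij}=0$ for $j>Q$, but we do not need to assume this.

\subsection{Riemannian tangent space regression model}
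\noindent
We rely on two textbook facts.
First, a matrix $\vec{M}=\vec{V}\diag(\vec{m})\vec{V}^{-1}$ with positive eigenvalues $\vec{m}$ has the logarithm $\log(\vec{M})=\vec{V}\diag(\log\vec{m})\vec{V}^{-1}$, which does not depend on the choice of $\vec{V}$ \cite[Ch.~1]{higham2008}.
Hence, for invertible $\vec{S}$:
\begin{equation}
  \log(\vec{S}\vec{M}\vec{S}^{-1})=\vec{S}\log(\vec{M})\vec{S}^{-1}
  \label{eq:similarity}
\end{equation}
Second, the geometric mean $\Cm$ of positive definite matrices $\vec{C}_1,..,\vec{C}_N$ is the unique positive definite solution $\vec{G}$ of
\begin{equation}
  \sum_i\log(\vec{C}_i\vec{G}^{-1})=\vec{0}
  \label{eq:mean}
\end{equation}
(see \cite{moakher2005} or \cite[Ch.~6]{bhatia2007}).

The features are $\vec{v}_i=\proj(\vec{C}_i)$, where
\begin{equation}
  \proj(\vec{C})=\upper\left(\log\left(\Cm^{-1/2}\vec{C}\Cm^{-1/2}\right)\right)
  \label{eq:proj}
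\end{equation}
is a bijection from the positive definite matrices to $\mathbb{R}^{P(P+1)/2}$.
The linear map $\upper$ lists the upper triangle of a symmetric matrix and multiplies the off-diagonal entries by $\sqrt2$, so that $\upper(\vec{X})^T\upper(\vec{Y})=\tr(\vec{X}\vec{Y})$.

Apart from its bias term, a linear model with weight vector $\vec{b}_c$ has the outputs $\hat{y}_i=\vec{b}_c^T\vec{v}_i$.
We call $\vec{b}_c$ \emph{exact} if it reproduces the centered, noise-free target, i.e., if $\hat{y}_i=\vec{b}^T\vec{z}_i$ for all $i$.

\subsection{M/EEG channel space model patterns}
\noindent
Algorithm\,\ref{algo:patterns} is the procedure of \cite{kobler2021}.
We state its last line in the form used in the appendix of \cite{kobler2021}.
Equivalently, one solves $\vec{C}_d\vec{f}=\lambda\Cm\vec{f}$ and takes $\Cm\vec{f}$ as the pattern.

\begin{algorithm}
  \SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
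  \Input{$\vec{b}_c$, $\Cm$, and $\vec{C}_v=\frac1N\sum_i\vec{v}_i\vec{v}_i^T$}
  \Output{patterns and eigenvalues $\vec{\lambda}$}
  \BlankLine
  $\vec{d}_c=\vec{C}_v\vec{b}_c/(\vec{b}_c^T\vec{C}_v\vec{b}_c)$\\
  $\vec{C}_d=\proj^{-1}(\vec{d}_c)$\\
  return the eigenvectors and eigenvalues of $\vec{C}_d\Cm^{-1}$
  \caption{Pattern computation of \cite{kobler2021}}
  \label{algo:patterns}
\end{algorithm}

The result of \cite{kobler2021} is that the true tangent space weights lead to
\begin{equation}
  \vec{C}_d\Cm^{-1}=\vec{A}\diag(\vec{\lambda})\vec{A}^{-1}
  \label{eq:patterns}
\end{equation}
with the eigenvalues
\begin{equation}
  \lambda_j=
  \begin{cases}
    \exp\left(b_j/\|\vec{b}\|^2\right) & j\le Q\\
    1 & j>Q.
  \end{cases}
  \label{eq:published}
\end{equation}
The proof in \cite{kobler2021} evaluates lines 2 and 3 at $\vec{d}_c=\vec{b}_c/\|\vec{b}_c\|^2$, which can differ from the vector in line 1.
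We treat both vectors: parts (a) and (b) below concern the algorithm as printed, and part (c) is the statement derived in that proof.

\begin{thm}
\label{thm:main}
Under the model (\ref{eq:model}), the following holds.

(a) For every $\vec{b}_c$ whose outputs $\hat{y}_i$ are not all zero, algorithm\,\ref{algo:patterns} satisfies (\ref{eq:patterns}) with
\begin{equation}
  \log(\vec{\lambda})=\frac{\sum_i\hat{y}_i\vec{z}_i}{\sum_i\hat{y}_i^2}.
  \label{eq:slopes}
\end{equation}

(b) Exact weight vectors exist.
If the noise-free target is not constant, each of them gives
\begin{equation}
  \log(\vec{\lambda})=\frac{\vec{\Sigma}\vec{b}}{\vec{b}^T\vec{\Sigma}\vec{b}}.
  \label{eq:exact}
\end{equation}
This agrees with (\ref{eq:published}) if and only if $\vec{b}$ is an eigenvector of $\vec{\Sigma}$.

(c) For any $\vec{\Sigma}$, there is an exact weight vector $\vec{b}_c^\star$ such that lines 2 and 3, applied to $\vec{d}_c=\vec{b}_c^\star/\|\vec{b}_c^\star\|^2$, give (\ref{eq:patterns}) and (\ref{eq:published}).
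If $\vec{b}$ lies in the span of the $\vec{z}_i$, then $\vec{b}_c^\star$ is the exact weight vector of least norm.
\end{thm}

By (\ref{eq:patterns}), a simple eigenvalue determines its column of $\vec{A}$ up to scale, and a repeated eigenvalue determines the span of its columns.
Whenever (\ref{eq:published}) holds, the latent weights are recovered as $\vec{b}=\log(\vec{\lambda})/\|\log(\vec{\lambda})\|^2$.

\subsection{Model fitting}
\label{sec:fitting}
\noindent
Part (a) applies directly to fitted weights.
Parts (b) and (c) describe their limit for large $N$.
This convergence is asserted in \cite{kobler2021}; for completeness, we include the standard least squares argument.

Regard the powers as fixed, let the $\varepsilon_i$ be uncorrelated, and fit $\vec{b}_c$ and a bias term by least squares.
Then:
\begin{equation}
  \mathbb{E}\Big\{\frac1N\sum_i(\hat{y}_i-\vec{b}^T\vec{z}_i)^2\Big\}\le\frac{P\sigma^2}{N}
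  \label{eq:risk}
\end{equation}
If $\vec{\Sigma}$ tends to a limit with $\vec{b}^T\vec{\Sigma}\vec{b}>0$ as $N\to\infty$, then (\ref{eq:slopes}) tends in probability to (\ref{eq:exact}), evaluated at that limit.
If $\vec{b}$ lies in the span of the $\vec{z}_i$, the fit of least norm satisfies $\mathbb{E}\{\|\vec{b}_c-\vec{b}_c^\star\|^2\}\le P\sigma^2/(N\mu)$, where $\mu$ is the smallest nonzero eigenvalue of $\vec{C}_v$.

\section{Results and Discussion}
\noindent
The proof in \cite{kobler2021} follows the weight vector.
It expresses the target in the tangent space of the sources and introduces the orthogonal matrix $\vec{U}=\Cm^{1/2}\vec{A}^{-T}\diag(\bar{\vec{p}})^{-1/2}$.
It then transports the features, the weights and the pattern with $\vec{U}$, and finally expands the back-projection until $\vec{U}$ and the square roots cancel.

The proof of parts (a) and (b) has none of these steps.
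It notes that algorithm\,\ref{algo:patterns} forms a linear combination of the matrices $\log(\vec{C}_i\Cm^{-1})$, each of which is diagonalized by $\vec{A}$.
The weight vector only selects the coefficients, so it never has to be computed.
An explicit weight vector appears only in part (c), which is a statement about one.
That vector equals the weight vector $\upper(\vec{U}\diag(\vec{b})\vec{U}^T)$ of \cite{kobler2021}, and we follow \cite{kobler2021} in evaluating its inner products as traces.

The ingredients are known.
Reading a pattern as the covariance between features and model output is due to Haufe et al.\ \cite{haufe2014}.
Logarithms of matrix quotients are customary in the theory of matrix means \cite{moakher2005,bhatia2007}.
The existence of exact weights, which we reprove in one sentence, is \cite[Prop.~2]{sabbagh2019}.
Source power co-modulation \cite{dahne2014} likewise diagonalizes a weighted sum of the observations, using the targets as coefficients and no logarithm.
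Our contribution is to combine the first two of these ideas into a proof of Theorem\,\ref{thm:main}.

The condition in part (b) holds if the log-powers of the encoding sources have equal variance and are uncorrelated with each other and with those of the noise.
This includes a single encoding source with constant noise powers.
However, it does not follow from the generative model.
Take $P=3$, $Q=2$, $\vec{A}=\vec{I}$, $\vec{b}=(2,1,0)^T$, and the four observations $\log(\vec{p}_i)=(\pm1,\pm2,0)^T$.
Then $\vec{\Sigma}=\diag(1,4,0)$, and every exact weight vector gives
\begin{equation}
  \log(\vec{\lambda})=\left(\tfrac14,\tfrac12,0\right)^T
  \neq\left(\tfrac25,\tfrac15,0\right)^T=\vec{b}/\|\vec{b}\|^2.
\end{equation}
Even the ranking of the two sources is reversed, and repeating the observations changes nothing.
The gap in \cite{kobler2021} is the step that infers the pattern from its inner product with the weight vector being 1.
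That equation fixes only the component of the pattern along the weight vector.

The recovered patterns are not affected by this correction.
By part (a), (\ref{eq:patterns}) holds exactly at finite $N$, also for ridge regression and for classifiers.
What changes is the meaning of the eigenvalues.
According to (\ref{eq:slopes}), $\log(\lambda_j)$ is the slope obtained by regressing the log-power of source $j$ on the model output.
In particular, noise of constant power always has $\lambda_j=1$.
To estimate $\vec{b}$ itself, part (c) says to back-project the weight vector, as is done in \cite{xu2020}.

\section{Conclusion}
\noindent
We gave a short proof that the parameters of a linear Riemannian tangent space model yield the source patterns of the generative model.
It needs only that the tangent space pattern is a linear combination of the features, and that the matrix logarithm commutes with similarity.
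The proof covers arbitrary weight vectors and settles exactly when the eigenvalues take the published form.

\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\noindent
\textit{Proof} of Theorem\,\ref{thm:main}.

(a) The injective linear map $L(\vec{v})=\Cm^{1/2}\upper^{-1}(\vec{v})\Cm^{-1/2}$ sends $\proj(\vec{C})$ to $\log(\vec{C}\Cm^{-1})$, by (\ref{eq:similarity}).
Lines 1 and 2 say that $\proj(\vec{C}_d)=\sum_iw_i\proj(\vec{C}_i)$ with $w_i=\hat{y}_i/\sum_k\hat{y}_k^2$.
Applying $L$ gives:
\begin{equation}
  \log(\vec{C}_d\Cm^{-1})=\sum_iw_i\log(\vec{C}_i\Cm^{-1})
  \label{eq:combination}
\end{equation}
For $\vec{G}=\vec{A}\diag(\bar{\vec{p}})\vec{A}^T$, the factor $\vec{A}^T$ cancels in $\vec{C}_i\vec{G}^{-1}$, so:
\begin{equation}
  \log(\vec{C}_i\vec{G}^{-1})=\vec{A}\diag(\vec{z}_i)\vec{A}^{-1}
  \label{eq:quotient}
\end{equation}
These matrices sum to zero, hence $\vec{G}=\Cm$ by (\ref{eq:mean}).
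Substituting (\ref{eq:quotient}) into (\ref{eq:combination}) and exponentiating yields (\ref{eq:patterns}) with $\log(\vec{\lambda})=\sum_iw_i\vec{z}_i$, which is (\ref{eq:slopes}).

(b) By (\ref{eq:quotient}), $\vec{z}_i$ is the diagonal of $\vec{A}^{-1}L(\vec{v}_i)\vec{A}$, so $\vec{b}^T\vec{z}_i$ is a fixed linear function of $\vec{v}_i$ and exact weights exist.
Setting $\hat{y}_i=\vec{z}_i^T\vec{b}$ in (\ref{eq:slopes}) gives (\ref{eq:exact}).
This vector has inner product 1 with $\vec{b}$, so it equals $\vec{b}/\|\vec{b}\|^2$ precisely when $\vec{\Sigma}\vec{b}$ is a multiple of $\vec{b}$.

(c) Let $\vec{b}_c^\star$ be the feature vector that an observation with powers $\bar{p}_je^{b_j}$ would have.
The cancellation in (\ref{eq:quotient}) gives $L(\vec{b}_c^\star)=\vec{A}\diag(\vec{b})\vec{A}^{-1}$.
Since the trace is invariant under similarity, $\vec{u}^T\vec{v}=\tr(L(\vec{u})L(\vec{v}))$ for all $\vec{u},\vec{v}$.
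Thus $\vec{v}_i^T\vec{b}_c^\star=\vec{z}_i^T\vec{b}$ and $\|\vec{b}_c^\star\|=\|\vec{b}\|$.
So $\vec{b}_c^\star$ is exact, and
\begin{equation}
  \log(\vec{C}_d\Cm^{-1})=L(\vec{d}_c)=\vec{A}\diag\left(\vec{b}/\|\vec{b}\|^2\right)\vec{A}^{-1}
\end{equation}
as claimed.
If $\vec{b}=\sum_i\alpha_i\vec{z}_i$, then $\vec{b}_c^\star=\sum_i\alpha_i\vec{v}_i$ because $L$ is injective.
Any other exact weight vector differs from $\vec{b}_c^\star$ by a vector orthogonal to all $\vec{v}_i$, and is therefore longer.
\hfill$\square$

\medskip
\noindent
\textit{Proof} of the statements on least squares in section\,\ref{sec:fitting}.

By (\ref{eq:quotient}) and the injectivity of $L$, the $\vec{v}_i$ sum to zero and span at most $P$ dimensions.
The possible output vectors $(\vec{u}^T\vec{v}_i)_i$ therefore form a subspace of $\mathbb{R}^N$ that is orthogonal to the constants and has dimension at most $P$.
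By part (b), it contains $(\vec{b}^T\vec{z}_i)_i$.
With $\vec{\Pi}$ the orthogonal projector onto this subspace, least squares and (\ref{eq:target}) give $\hat{\vec{y}}=\vec{\Pi}\vec{y}=(\vec{b}^T\vec{z}_i)_i+\vec{\Pi}\vec{\varepsilon}$.
Now (\ref{eq:risk}) follows from $\mathbb{E}\{\|\vec{\Pi}\vec{\varepsilon}\|^2\}=\sigma^2\tr(\vec{\Pi})\le P\sigma^2$.

If $\vec{\Sigma}$ converges, then (\ref{eq:risk}) and the Cauchy--Schwarz inequality show that $\frac1N\sum_i\hat{y}_i\vec{z}_i-\vec{\Sigma}\vec{b}$ and $\frac1N\sum_i\hat{y}_i^2-\vec{b}^T\vec{\Sigma}\vec{b}$ tend to zero in probability.
This gives the limit of (\ref{eq:slopes}).
Finally, if $\vec{b}$ lies in the span of the $\vec{z}_i$, then $\vec{b}_c^\star$ and the fit of least norm both lie in the span of the $\vec{v}_i$, which is the range of $\vec{C}_v$.
Hence $\mu\|\vec{b}_c-\vec{b}_c^\star\|^2\le\frac1N\sum_i(\hat{y}_i-\vec{b}^T\vec{z}_i)^2$, and (\ref{eq:risk}) gives the last bound.
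\hfill$\square$

\end{document}
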